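\documentclass[a4paper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Cf}{\mathcal{C}_\textnormal{free}}
\newcommand{\Co}{\mathcal{C}_\textnormal{obst}}
\newcommand{\qs}{q_\textnormal{start}}
\newcommand{\qg}{q_\textnormal{goal}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pa}{\texttt{<a>}}
\newcommand{\pb}{\texttt{<b>}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}\par\nobreak\smallskip}

\begin{document}

\title{A Short Proof of Probabilistic Completeness of\\ Probabilistic Cell Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Probabilistic Cell Decomposition (PCD) plans a path by cutting the configuration space into boxes that separate colliding from collision-free samples. Lingelbach proved that PCD is probabilistically complete in the unit cube with a closed semi-algebraic obstacle set, provided that collision-free configurations seen during path checks are not stored. We give a short, self-contained proof of this theorem under the same assumptions. It combines a count of the cuts crossing a line segment with an elementary moment bound for a single polynomial.
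\end{abstract}

\section{Introduction}

A path planner has to join two configurations by a curve that avoids the obstacles. Often its only access to the obstacles is a collision checker. The basic guarantee for a randomized planner in this setting is probabilistic completeness: on a solvable problem, the probability of success tends to one. See \cite{lavalle06} for background.

PCD was introduced by Lingelbach \cite{lingelbach04}, who later proved its probabilistic completeness \cite[Proposition~1]{lingelbach15}. That result concerns closed semi-algebraic obstacles in $[0,1]^n$ and the version of PCD that discards collision-free configurations seen while checking a path. We know of no other proof. The argument runs through 38 lemmas. It uses the Tarski--Seidenberg theorem, Dini's theorem and a continuity theorem for semi-algebraic set-valued maps \cite{daniilidis11}.

We prove the same proposition with seven elementary lemmas and none of these tools. The obstacles enter only through a polynomial that vanishes on their boundary.

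Several ideas come from \cite{lingelbach15}: following an axis-parallel path, bounding repeated cuts by halving, the observation that a sample near the path protects its surroundings, and the plan of weighing such samples against cuts across the path. Our Lemmas~\ref{Lem:cuts}, \ref{Lem:block} and \ref{Lem:point} rework Lemmas~5--8 and 13 of that paper and are proved here in full. Moment bounds for polynomials like the one in Lemma~\ref{Lem:poly} are well known, even on general convex bodies \cite{carbery01,nazarov01}. The case we need has a proof of a few lines. Our contribution is to apply such a bound to PCD, and to replace the remaining analysis by the counting argument of Lemma~\ref{Lem:segment} and a compactness argument.

Section~\ref{Sec:alg} describes the algorithm. Section~\ref{Sec:pc} explains where the difficulty lies and then gives the proof.

\section{Probabilistic Cell Decomposition}
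\label{Sec:alg}

\subsection{Notation}

Let $\C=[0,1]^n$. The obstacle set $\Co\subset\C$ is closed and \emph{semi-algebraic}, that is, a finite Boolean combination of sets $\{h=0\}$ and $\{h>0\}$ with $h$ a real polynomial. The configurations in $\Cf=\C\setminus\Co$ are called \emph{free} and the others \emph{colliding}. The query consists of $\qs,\qg\in\Cf$. We write $\|\cdot\|$ for the maximum norm.

A \emph{cell} is a product of $n$ compact intervals of positive length. PCD maintains finitely many cells that cover $\C$ and have disjoint interiors. Each cell stores a nonempty finite set of its points, called \emph{samples}. It is \emph{possibly free} if all of them are free, \emph{possibly occupied} if all are colliding, and \emph{mixed} otherwise.

Two cells are \emph{adjacent} if their intersection has positive $(n-1)$-dimensional measure. A \emph{cell path} is a sequence of possibly free cells, each adjacent to the next, from the cell storing $\qs$ to the cell storing $\qg$.

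\subsection{The Basic Algorithm}

Initially the only cell is $\C$, and it stores $\qs$ and $\qg$. An \emph{iteration} has two parts, labeled as in \cite{lingelbach15}.

\begin{itemize}
\item[\pa] While a cell path exists, choose one and check a continuous path from $\qs$ to $\qg$ through its cells. If this path is free, return it and stop. Otherwise store a colliding point of the path in a cell of the cell path that contains it, and split the mixed cells. Free points seen during the check are not stored.
\item[\pb] In every possibly occupied cell, independently draw one uniformly distributed sample and store it. Then split the mixed cells.
\end{itemize}

To \emph{split the mixed cells}, repeat the following until none is left. In a mixed cell take a free sample $q$, a colliding sample $c$ and an index $i$ with $|q_i-c_i|=\|q-c\|$. Divide the cell along the hyperplane $x_i=(q_i+c_i)/2$, and pass each sample to one of the two new cells that contains it. We call the intersection of this hyperplane with the divided cell a \emph{cut in direction $i$}, and say that it is \emph{charged to $q$}.

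As in \cite{lingelbach15}, the graph search finds a cell path whenever there is one, and the path check answers in finite time. The remaining choices may be made by any rule. In particular, we do not need the rule of \cite{lingelbach15} that pairs a new sample with the nearest sample of the opposite type.

Three facts follow directly from this description.
\begin{itemize}
\item[(F1)] The cell storing a given sample can only shrink. Hence every cut charged to a sample drawn in \pb{} lies in the cell in which that sample was drawn.
\item[(F2)] A free sample drawn in \pb{} remains the only free sample of its cell, since new free samples enter only possibly occupied cells.
\item[(F3)] A facet of a cell perpendicular to axis $i$ lies in $\{x_i=0\}$, in $\{x_i=1\}$, or in a cut in direction $i$ that has already been made.
\end{itemize}

\section{Probabilistic Completeness}
\label{Sec:pc}

\begin{definition}
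Let $P_\textnormal{Succ}(k)$ be the probability that PCD returns a path within $k$ iterations. PCD is \emph{probabilistically complete} if $P_\textnormal{Succ}(k)\to1$ whenever some continuous path in $\Cf$ joins $\qs$ to $\qg$.
\end{definition}

\subsection{Challenges}

Completeness proofs for roadmap and tree planners cover a free path by a chain of balls and wait until every ball has received a suitable sample \cite{kavraki98,kleinbort19}. In PCD, a sample near the path protects only a part of its own cell, and that cell may be very thin. Meanwhile, a sample close to an obstacle can cause many cuts across the path, each creating another cell that may block it.

One has to show that cells are not created faster than they are dealt with. The estimate must hold for cells of arbitrarily small cross-section. It must also hold for any position of the colliding samples, since those found in \pa{} need not be random.

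\subsection{Notation}

If $\Co=\emptyset$, the first path check succeeds, so we assume $\Co\neq\emptyset$. The \emph{clearance}
\[
\rho(x)=\min_{c\in\Co}\|x-c\|
\]
is $1$-Lipschitz and satisfies $0<\rho\le1$ on $\Cf$. By the splitting rule,
\begin{equation}
\label{Eq:far}
\text{the hyperplane of a cut charged to $q$ is at distance at least $\rho(q)/2$ from $q$.}
\end{equation}
A \emph{ball} is a set $B_\varepsilon(x)=\{y\in\C:\|y-x\|<\varepsilon\}$. It is a product of intervals. We put $\log_2^+t=\max(0,\log_2t)$.

The samples taken in \pb{} are called \emph{draws}. We list them as $q^1,q^2,\dots$ in order of time, using any fixed order within an iteration. Let $\kappa^j$ be the cell in which $q^j$ is drawn. The \emph{history} of draw $j$ is everything that precedes the choice of $q^j$, including $\kappa^j$. Given its history, $q^j$ is uniform in $\kappa^j$. For $S\subset\C$ let
\[
N(S)=\#\{j:\kappa^j\cap S\neq\emptyset\},
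\]
counted over the whole run, and write $N(x)$ for $N(\{x\})$. The function $N$ is monotone and subadditive.

\subsection{Outline}

For any path $\gamma$ from $\qs$ to $\qg$, the number of unsuccessful iterations is at most $N(\gamma)$. It is therefore enough to find one path with $N(\gamma)<\infty$. By compactness, this only requires $N(x)<\infty$ at every point of the path.

For a fixed free point, this holds almost surely by a simple argument. To treat uncountably many points at once, we prove the same for every free axis-parallel segment on which a certain polynomial has no zero. Countably many such points and segments suffice to build a path.

\subsection{Proof}

\begin{proposition}[Lingelbach \cite{lingelbach15}]
\label{Prop:main}
Let $\Co\subset[0,1]^n$ be closed and semi-algebraic, and let PCD be the algorithm of Section~\ref{Sec:alg}. If a continuous path in $\Cf$ joins $\qs$ to $\qg$, then
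\[
\lim_{k\to\infty}P_\textnormal{Succ}(k)=1 .
\]
\end{proposition}

\step{Every iteration ends, and an unsuccessful one samples a cell on every path}

\begin{lemma}
\label{Lem:cuts}
Suppose a free sample $q$ is stored in a cell of width $w$ in direction $i$. From then on, at most $2\log_2^+(2w/\rho(q))$ cuts in direction $i$ are charged to $q$. Every iteration ends after finitely many steps.
\end{lemma}

\begin{IEEEproof}
Among these cuts, consider those above $q$ in coordinate $i$. Let $s_1,s_2,\dots$ be the distances from $q$ to their hyperplanes, in order of time. Each hyperplane lies halfway between $q$ and a point of the current cell of $q$, and afterwards bounds that cell from above. Thus $s_1\le w/2$ and $s_{l+1}\le s_l/2$. With \eqref{Eq:far} we get $\rho(q)/2\le s_l\le2^{-l}w$, so $l\le\log_2(2w/\rho(q))$. The cuts below $q$ are counted in the same way.

During \pa{}, and during the splitting in \pb{}, the free samples form a fixed finite set. So only finitely many cuts occur. Every failed path check causes a cut, so \pa{} ends as well.
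\end{IEEEproof}

\begin{lemma}
\label{Lem:corner}
At any time, a point $x\in\C$ lies in at most $2^n$ cells. Any two of them are linked by a chain of adjacent cells that all contain $x$.
\end{lemma}

\begin{IEEEproof}
For small $\eta>0$, consider the axis-parallel cubes of side $\eta$ that lie in $\C$ and have $x$ as a vertex. There are at most $2^n$ of them. Each lies in exactly one cell, and each cell containing $x$ contains one of them. We can move from any of these cubes to any other by reflecting one coordinate at a time about $x$, without leaving $\C$. Consecutive cubes share a facet, so their cells are equal or adjacent.
\end{IEEEproof}

\begin{lemma}
\label{Lem:block}
For every continuous path $\gamma$ in $\C$ from $\qs$ to $\qg$, at most $N(\gamma)$ iterations reach \pb.
\end{lemma}

\begin{IEEEproof}
We show that $\gamma$ meets a possibly occupied cell whenever \pb{} begins. Suppose instead that all cells meeting $\gamma$ are possibly free. Divide them into those that can be reached from the cell storing $\qs$ through adjacent possibly free cells, and the rest. By Lemma~\ref{Lem:corner}, no point of $\gamma$ lies in cells of both kinds. Cells are closed and $\gamma$ is connected, so there are none of the second kind. Hence a cell path exists, and \pa{} would not have ended.
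\end{IEEEproof}

\step{The cells near a fixed free point are sampled finitely often}

\begin{definition}
Draw $j$ is a \emph{hit} for $x\in\Cf$ if $x\in\kappa^j$ and $\|q^j-x\|\le\rho(x)/3$.
\end{definition}

\begin{lemma}
\label{Lem:point}
In every run, every $x\in\Cf$ has at most $2^n$ hits. If a free point $x\in\kappa^j$ is determined by the history of draw $j$, then this draw is a hit for $x$ with conditional probability at least $(\rho(x)/3)^n$. Consequently $\E N(x)\le(6/\rho(x))^n$ for every fixed $x\in\Cf$.
\end{lemma}

\begin{IEEEproof}
A hit $q$ for $x$ has $\rho(q)\ge2\rho(x)/3$, so it is free. By (F2), every later cut of its cell is charged to $q$. By \eqref{Eq:far}, the hyperplane of such a cut has distance at least $\rho(x)/3\ge\|q-x\|$ from $q$. Hence $x$ stays in the closed cell storing $q$ forever. Different hits are stored in different cells by (F2), so Lemma~\ref{Lem:corner} allows at most $2^n$ of them.

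Put $\delta=\rho(x)/3$. In an interval of length $w\le1$ containing $x_i$, the points within $\delta$ of $x_i$ have length at least $\min(\delta,w)\ge\delta w$. Multiplying over the coordinates gives the probability bound $\delta^n$. Summing over $j$ shows that $\delta^n\,\E N(x)$ is at most the expected number of hits for $x$, which is at most $2^n$.
\end{IEEEproof}

\begin{lemma}
\label{Lem:open}
In every run and for every $x\in\C$, if $N(x)<\infty$, then $N(B_\varepsilon(x))<\infty$ for some $\varepsilon>0$.
\end{lemma}

\begin{IEEEproof}
By (F1), a cut of a cell containing $x$ is charged to $\qs$, to $\qg$, or to one of the $N(x)$ draws made in cells containing $x$. By Lemma~\ref{Lem:cuts} there are finitely many such cuts. So from some moment on, the cells containing $x$ are neither cut nor sampled. The other cells present at that moment are finitely many closed sets avoiding $x$, so some ball $B_\varepsilon(x)$ misses them all. Every later draw is made in a subset of one of these other cells.
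\end{IEEEproof}

\step{One polynomial controls the clearance of the draws in all cells}

\begin{lemma}
\label{Lem:poly}
There is a polynomial $f$ of degree $d\ge1$ with the following properties, where $\alpha=1/(2d)$ and $0^{-\alpha}=\infty$.
\begin{enumerate}
\item[(i)] $|f(q)|\le\rho(q)$ for all $q\in\Cf$.
\item[(ii)] If $U$ is uniform in a cell $\kappa$ and $x\in\kappa$, then $\E|f(U)|^{-\alpha}\le4^n|f(x)|^{-\alpha}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) Let $f$ be the product of the nonzero polynomials in a description of $\Co$, scaled to be $1$-Lipschitz on $\C$. Near a point where $f\ne0$, all these polynomials have constant sign. Therefore $f$ vanishes on the boundary of $\Co$ in $\mathbb{R}^n$. This boundary is nonempty, so $d\ge1$. A point $c\in\Co$ nearest to $q\in\Cf$ is a boundary point, whence $|f(q)|=|f(q)-f(c)|\le\|q-c\|=\rho(q)$.

(ii) Let $g$ be a polynomial of degree at most $d$ in one variable. Let $I$ be an interval of length $w$, let $s\in I$ with $g(s)\neq0$, and let $t$ be uniform in $I$. For each complex root $\zeta$ of $g$,
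\[
\frac{|s-\zeta|}{|t-\zeta|}\le1+\frac{w}{|t-\operatorname{Re}\zeta|},
\qquad\text{so}\qquad
\E\left|\frac{s-\zeta}{t-\zeta}\right|^{1/2}\le1+w^{-1/2}\int_{-w/2}^{w/2}|u|^{-1/2}\,du=1+2\sqrt2<4 .
\]
Now $|g(s)/g(t)|$ is a product of $d$ factors, each equal to such a quotient or to $1$. By the inequality of arithmetic and geometric means, $|g(s)/g(t)|^\alpha$ is at most the average of their square roots. Hence
\begin{equation}
\label{Eq:one}
\E|g(t)|^{-\alpha}\le4\,|g(s)|^{-\alpha},
\end{equation}
which is also true, trivially, when $g(s)=0$.

Put $X^i=(U_1,\dots,U_i,x_{i+1},\dots,x_n)$, so that $X^0=x$ and $X^n=U$. Conditioning on $U_1,\dots,U_{i-1}$ and applying \eqref{Eq:one} in the $i$-th variable gives $\E|f(X^i)|^{-\alpha}\le4\,\E|f(X^{i-1})|^{-\alpha}$. These $n$ inequalities yield (ii).
\end{IEEEproof}

\step{The cells along a segment without zeros of $f$ are sampled finitely often}

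\begin{lemma}
\label{Lem:segment}
If $\sigma\subset\Cf$ is a closed axis-parallel segment on which $f$ has no zero, then $\E N(\sigma)<\infty$.
\end{lemma}

\begin{IEEEproof}
Choose $r>0$ with $|f|\ge r$ on $\sigma$. Then also $\rho\ge r$ on $\sigma$. Put
\[
p=(r/3)^n,\qquad A=6d\cdot4^n(2/r)^\alpha .
\]
Since $N$ is subadditive, we may divide $\sigma$ into finitely many pieces, keeping the same $r$. So we may assume that its length $|\sigma|$ satisfies $A|\sigma|^\alpha\le2^{-n-1}p$. Let $\sigma$ be parallel to axis $i$, with endpoints $a$ and $b$, where $a_i<b_i$.

Fix $m$, and let $J$ be the set of $j\le m$ for which $\kappa^j$ meets $\sigma$. For $j\in J$, let $w^j$ be the width of $\kappa^j$ in direction $i$, and let $x^j$ be the point of $\kappa^j\cap\sigma$ nearest to $a$. The history of draw $j$ determines whether $j\in J$, and if so it determines $w^j$ and $x^j$.

We first bound the cuts in terms of the draws. For $j\in J$ put
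\[
K^j=6d\,\bigl(2w^j/|f(q^j)|\bigr)^\alpha .
\]
We have $2\log_2^+t\le6d\,t^\alpha$ for $t>0$. So by Lemmas~\ref{Lem:cuts} and \ref{Lem:poly}(i), at most $K^j$ cuts in direction $i$ are ever charged to $q^j$. By Lemma~\ref{Lem:poly}(ii) with $x=x^j$, the expectation of $K^j$ given the history of draw $j$ is at most $A(w^j)^\alpha$. Always $w^j\le1$, and $w^j\le|\sigma|$ unless $\kappa^j$ contains $a$ or $b$. Therefore
\begin{equation}
\label{Eq:cuts}
\E\sum_{j\in J}K^j\le A\,\E N(a)+A\,\E N(b)+2^{-n-1}p\,\E|J| .
\end{equation}

Next we bound the draws in terms of the cuts. By (F3), each $x^j$ is either $a$ or lies on a cut in direction $i$ made before draw $j$. Such a cut meets $\sigma$ in just one point. It is charged to $\qs$, to $\qg$, or to a draw $q^l$ with $l<j$. In the last case $\kappa^l$ meets $\sigma$ by (F1), so $l\in J$. By Lemma~\ref{Lem:cuts}, the number of cuts charged to $\qs$ or $\qg$ is at most a constant $K^0$. Hence there are at most $1+K^0+\sum_{j\in J}K^j$ distinct points among the $x^j$.

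Let $H$ be the number of $j\in J$ for which draw $j$ is a hit for $x^j$. By Lemma~\ref{Lem:point}, each of these draws is a hit for its point with conditional probability at least $p$, and no point has more than $2^n$ hits. Thus
\begin{equation}
\label{Eq:draws}
p\,\E|J|\le\E H\le2^n\Bigl(1+K^0+\E\sum_{j\in J}K^j\Bigr).
\end{equation}

Insert \eqref{Eq:cuts} into \eqref{Eq:draws}. Since $|J|\le m$, we may subtract $\frac p2\E|J|$ from both sides, which gives
\[
\tfrac p2\,\E|J|\le2^n\bigl(1+K^0+A\,\E N(a)+A\,\E N(b)\bigr).
\]
The right-hand side is finite by Lemma~\ref{Lem:point} and does not depend on $m$. As $m\to\infty$, $|J|$ increases to $N(\sigma)$, and monotone convergence finishes the proof.
\end{IEEEproof}

\step{With probability one, PCD stops}

\begin{IEEEproof}[Proof of Proposition~\ref{Prop:main}]
The zero set of $f$ has measure zero, so we can fix $v\in\mathbb{R}^n$ such that $f$ has no zero in the countable dense set $\Lambda=v+\mathbb{Q}^n$. Call an axis-parallel line through a point of $\Lambda$ a \emph{grid line}. There are countably many grid lines, and $f$ has finitely many zeros on each. The free part of a grid line is thus a union of finitely many points and countably many segments to which Lemma~\ref{Lem:segment} applies. By Lemmas~\ref{Lem:point} and \ref{Lem:segment}, almost surely
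\begin{equation}
\label{Eq:all}
N(x)<\infty\quad\text{for $x=\qs$, for $x=\qg$, and for all free points $x$ on grid lines.}
\end{equation}
We show that every run satisfying \eqref{Eq:all} stops.

Let $\gamma\subset\Cf$ join $\qs$ to $\qg$. By Lemma~\ref{Lem:open}, we can choose $0<\varepsilon<\min_\gamma\rho$ such that $N(B_\varepsilon(\qs))$ and $N(B_\varepsilon(\qg))$ are finite. Take points $\qs=y^0,y^1,\dots,y^M=\qg$ on $\gamma$, with $M\ge1$ and consecutive points less than $\varepsilon$ apart. The balls $B^l=B_\varepsilon(y^l)$ lie in $\Cf$. For $1\le l\le M$, the set $B^{l-1}\cap B^l$ has nonempty interior, so it contains a point $z^l\in\Lambda$.

For $1\le l<M$, join $z^l$ to $z^{l+1}$ by changing one coordinate at a time. Both $B^l$ and $\Lambda$ are product sets, so this route stays in $B^l$ and runs along grid lines. Join $\qs$ to $z^1$ inside $B^0$, and $z^M$ to $\qg$ inside $B^M$. The result is a path $\gamma^*$ from $\qs$ to $\qg$ with $N(x)<\infty$ at each of its points.

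By Lemma~\ref{Lem:open} and compactness, $\gamma^*$ is covered by finitely many balls on which $N$ is finite. So $N(\gamma^*)<\infty$. By Lemma~\ref{Lem:block}, only finitely many iterations reach \pb, and by Lemma~\ref{Lem:cuts} every iteration ends. Hence the run returns a path after finitely many iterations. As this happens with probability one, $P_\textnormal{Succ}(k)\to1$.
\end{IEEEproof}

\section{Conclusion and Future Work}

We have given a short proof that PCD is probabilistically complete in $[0,1]^n$ with closed semi-algebraic obstacles, when free points seen in path checks are not stored. Semi-algebraicity was used only to find a nonzero polynomial vanishing on the boundary of $\Co$. The proof therefore applies to every closed obstacle set that admits such a polynomial.

Like Proposition~1 of \cite{lingelbach15}, our result is qualitative. The closing summary of the proof in \cite{lingelbach15} also asserts that the expected number of iterations is bounded. That assertion is not part of the proposition, and we do not prove it, since the radius in Lemma~\ref{Lem:open} depends on the run.

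We also leave open the question, raised in \cite{lingelbach15}, of the variant that stores the free points seen in \pa. For that variant (F2) fails, and so does our bound on the number of hits.

\end{document}
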